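# Fair Multi-resource Allocation in Mobile Edge Computing with Measured Channels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meskar and Liang showed that no allocation rule for mobile edge computing (MEC) with multiple access points (APs) has Pareto Optimality (PO), Envy-Freeness (EF), Sharing Incentive (SI), and Strategy-Proofness (SP) together. In their counterexamples, a user lies about its wireless channels, which an AP can measure. We ask what is achievable when channels are measured and only task demands are private. For divisible tasks with positive demands, and with SI defined by equal division, the answer depends on the backhaul. If every AP reaches every server, a new rule, Capped Task Product (CTP), has all four properties and is group strategy-proof. If even one AP–server connection is missing, no rule has all four for any number of users $n\ge 40$. Moreover, every rule with PO, EF, and SI then lets some user, in some environment, gain a factor of at least $3/2-O(n^{-1/2})$ by lying. The same two negative results hold in a cloud with two servers, three resources, and publicly known placement constraints.

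## 1 INTRODUCTION

An MEC task consumes wireless bandwidth on its way to an AP, and then computing resources, such as CPU and memory, in a server. A scheduler for these resources is usually judged by four properties:

- *Pareto Optimality (PO)*: no user can be helped without hurting another.
- *Envy-Freeness (EF)*: each user values its own bundle at least as much as anyone else's.
- *Sharing Incentive (SI)*: each user does at least as well as with an equal part of every server and link.
- *Strategy-Proofness (SP)*: false reports do not pay.

Dominant Resource Fairness (DRF) has all four on a single server [5]. With multiple APs, Meskar and Liang [8] proved them incompatible. They gave up SP and proposed Maximum Task Product (MTP), which has the other three.

Their model treats a user's bandwidth demand at each AP as one private number. That number is the product of the bit rate a task needs and the bandwidth the channel needs per unit of bit rate. The first factor is private, but the AP measures the second in order to operate the link. Every lie in the impossibility proofs of [8] changes the ratio between a user's demands at two APs, and so falsifies the second factor. *Do the four properties become compatible once channels are measured?*

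There is reason to expect so. With bandwidth alone, measurement leaves nothing useful to lie about, and MTP has all four properties. With servers alone, Task Share Fairness (TSF) [14] has all four. We show that these two solutions can be combined for some networks and not for others.

Throughout, tasks are divisible, and each needs a positive bit rate and a positive amount of every computing resource. Our contributions are as follows:

- We show that, with measured channels and the local servers of [8], any three of the four properties are compatible. With two users, all four are.
- We prove that the four properties are incompatible for $n\ge 40$ users whenever some AP cannot reach some server. This includes the architecture of [8] with two or more APs. Every rule with PO, EF, and SI then has incentive ratio at least $3/2-O(n^{-1/2})$, whereas that of MTP is at most 2.
- We propose CTP for the remaining case, where every AP reaches every server. It has all four properties for any number of users, and no coalition benefits from misreporting demands. Thus, for $n\ge 40$, the four properties are compatible exactly when the backhaul is complete.
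- We extend the impossibility to cloud scheduling with public placement constraints, under unweighted EF and equal-division SI.

Sec. 2 reviews earlier work, and Sec. 3 gives the model. Sec. 4 determines what existing rules achieve. Sec. 5 contains the impossibility theorem and CTP. Sec. 6 draws consequences for MTP and TSF, and Sec. 7 concludes.

## 2 RELATED WORK

Rules that equalize a normalized share are the standard route to SP when resources are needed in fixed proportions. They were studied by Nicolò [12], Ghodsi *et al.* [5], and Li and Xue [7], and extended to multiple servers in [4, 14]. Meskar and Liang [9] obtained all four properties for multiple servers behind a single link. Bei, Li, and Luo [3] gave other rules with all four for a single pool with two resources, which start from a $1/n$ share and distribute the remainder. None of these works covers several links whose quality depends on the user.

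Such links are substitutes, and private linear preferences over substitutes are a classical obstacle to PO and SP [13]. The impossibility results of [8] are of this kind. Ours needs a different argument, because each user's relative channel qualities are public. In our construction, a lie changes which resource is the bottleneck, and this changes whom the liar can envy.

CTP uses the Eisenberg–Gale program with utility caps. Bei, Garg, Hoefer, and Mehlhorn [2] analyzed its optimality conditions and prices. Our proof of group strategy-proofness adapts their technique of examining the goods whose prices change. Nguyen, Le, and Bhargava [11] applied capped markets to fog computing and proved fairness guarantees, assuming price-taking users. Moro and Filippini [10] priced radio and computing resources jointly. The new ingredient in CTP is a way of deriving the caps from reported demands so that the whole rule is strategy-proof.

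Finally, Aziz, Lederer, and Vollen [1] proved that maximizing a product of concave utilities has incentive ratio 2. Their lower bounds concern public-good budget division. Ours applies to every rule with PO, EF, and SI in our model.

## 3 SYSTEM MODEL AND ALLOCATION PROPERTIES

There are finite nonempty sets of APs $\mathcal E$, servers $\mathcal S$, and computing resources $\mathcal R$, and a set $\mathcal J$ of $n$ users. The *backhaul* is a bipartite graph $G\subseteq\mathcal E\times\mathcal S$ without isolated vertices. A task uploaded at AP $e$ may run on server $s$ if $(e,s)\in G$. The backhaul is *complete* if $G=\mathcal E\times\mathcal S$. The model of [8] has *local servers*, meaning that each server is adjacent to exactly one AP.

Server $s$ has capacity $c_{s,r}>0$ of resource $r$, and AP $e$ has bandwidth $c_e^{\rm BW}>0$. A task of user $j$ needs $d_{j,r}>0$ of resource $r$ and bit rate $\rho_j>0$. These numbers form its private *demand*. At AP $e$, the task needs bandwidth

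$$d^{\rm BW}_{j,e}=\rho_j\sigma_{j,e},$$

where the *channel cost* $\sigma_{j,e}\in(0,\infty)$ is measured and known to the scheduler. An *environment* consists of all these data.

Let $x_{j,e,s}\ge0$ be the number of tasks of user $j$ on edge $(e,s)\in G$, and let $x_j=\sum_{e,s}x_{j,e,s}$. A task allocation is feasible if, for all $s$, $r$, and $e$,

$$\sum_{j,e}x_{j,e,s}\,d_{j,r}\le c_{s,r},\qquad \sum_{j,s}x_{j,e,s}\,\rho_j\sigma_{j,e}\le c^{\rm BW}_e. \tag{1}$$

A *bundle* $A$ lists amounts $A_{s,r}$ and $A_e^{\rm BW}$. The utility $u_j(A)$ is the largest number of $j$'s tasks that can be run within $A$ along edges of $G$. For local servers, this is the utility of [8]. It is homogeneous and superadditive, and it satisfies

$$u_j(A)\le\sum_s\min_r\frac{A_{s,r}}{d_{j,r}},\qquad u_j(A)\le\sum_e\frac{A_e^{\rm BW}}{\rho_j\sigma_{j,e}}. \tag{2}$$

Let $h_j$ be user $j$'s utility for the entire system. Let

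$$g_j=\sum_s\min_r\frac{c_{s,r}}{d_{j,r}}$$

be the number of its tasks that the servers could hold if bandwidth were unlimited. Then $h_j\le g_j$.

**Definition 1 (Allocation Rule).** A rule maps each reported environment to a feasible task allocation. As in [8], it is non-wasteful: user $j$ receives the bundle $F_j$ that its reported tasks consume.

**Definition 2 (PO, EF, and SI).** A rule has PO if no feasible allocation gives every user at least $x_j$ tasks and some user more. It has EF if $u_j(F_k)\le x_j$ for all $j,k$. It has SI if $x_j\ge h_j/n$ for all $j$. Each condition must hold in every environment.

**Definition 3 (SP and Incentive Ratio).** The *incentive ratio* of a rule, for given $G$ and $n$, is the supremum over environments, users, and reported demands of a user's true utility under its report divided by its utility when truthful. The rule has SP if no false demand increases the reporter's utility. It is *group strategy-proof* if no coalition can misreport demands so that all members weakly gain and at least one strictly gains.

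A user might also *degrade* its channels, for example by lowering its transmit power. It then presents costs $\sigma'_{j,e}\ge\sigma_{j,e}$ and must transmit at those costs. Our negative results do not use this option, and we will show that CTP withstands it.

After any deviation, the users' true utilities form a feasible vector of task totals in the true environment. We will also use the following lemma.

**Lemma 1.** *Let $A$ be the bundle consumed by $x'$ tasks with demand $((d'_r)_r,\rho')$ over channel costs $\sigma'$. Let $g'$ and $h'$ be the quantities $g$ and $h$ for these data.*

*(a) Every user $j$, whatever its channels, has $u_j(A)\le (x'/g')\,g_j$.*

*(b) Suppose that $\sigma'\ge\sigma_j$ and that $j$ transmits at costs $\sigma'$. Then $j$ obtains exactly $\lambda x'$ tasks from $A$, where $\lambda=\min\{\rho'/\rho_j,\ \min_r d'_r/d_{j,r}\}$. Moreover, $\lambda h'\le h_j$.*

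*Proof.* Let $\mu=\min_r d'_r/d_{j,r}$. The first bound in (2) gives $u_j(A)\le\mu x'$. Since $d'_r\ge\mu d_{j,r}$ for all $r$, we have $\mu g'\le g_j$. This proves (a).

For (b), the two bounds in (2) show that $j$ obtains at most $\lambda x'$. Conversely, any schedule of the primed tasks, scaled by $\lambda$, is a schedule of $j$'s tasks within the same resources. Applying this to $A$ gives equality, and applying it to the entire system gives $\lambda h'\le h_j$. □

## 4 REACH OF EXISTING ALLOCATION RULES

### 4.1 Equal Division and MTP

Equal division has EF, SI, and SP. MTP maximizes $\sum_j\log x_j$ subject to (1). For local servers, it has PO, EF, and SI [8, Theorems 3–5]. The other two triples are achieved by the equalization method of [4, 5, 14], as we now verify for any backhaul.

**Lemma 2.** *Let $q_j>0$ for all $j$, and let $t$ be the largest number for which the totals $x_j=tq_j$ are feasible. Then these totals are Pareto optimal.*

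*Proof.* Suppose a feasible allocation gives everyone at least as much and user $i$ more. Remove a small number of $i$'s tasks from an edge that $i$ uses. This frees bandwidth at that AP and some of every resource at that server, which the other users can share. Now every user $j$ has more than $tq_j$, contradicting the choice of $t$. □

### 4.2 Equal Computing Shares

**Proposition 1.** *The rule of Lemma 2 with $q_j=g_j$ has PO, EF, and SP. It retains SP even if users can report arbitrary channel costs.*

*Proof.* Lemma 2 gives PO, and Lemma 1(a) gives $u_j(F_k)\le tg_j=x_j$. If a lie by $j$ changes the common share to $t'$, then $j$ obtains at most $t'g_j$ by Lemma 1(a). A gain therefore requires $t'>t$. But then all users gain, contradicting PO. □

This is consistent with the impossibility of PO+EF+SP in [8, Theorem 1], whose counterexample has no computing resources.

### 4.3 Equal Relative Task Shares

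**Proposition 2.** *With measured channels, the rule of Lemma 2 with $q_j=h_j$ has PO, SI, and SP. For $n=2$, it also has EF.*

*Proof.* Lemma 2 gives PO. Equal division shows that $t\ge1/n$, which is SI. By Lemma 1(b), a liar $j$ obtains at most $t'h_j$, so SP follows as in Proposition 1. For two users, superadditivity gives $u_j(F_k)\le h_j-x_j\le x_j$. □

Measurement is essential here, as the following version of the argument in [8] shows. Take two unit-bandwidth APs, ample servers, and two users with $\rho_j=1$ and costs $(1/2,1)$ and $(1,1/2)$. At most four tasks fit, so one user, say the first, gets at most two. Suppose it can report costs $(1/2,1/3)$. SI then entitles it to $5/2$ reported tasks, so it receives part of AP 2. It has the comparative advantage at AP 1, so PO gives it all of AP 1. Its true utility now exceeds two.

The rule of Proposition 2 can violate EF with three users [8, Sec. 4.3]. It remains to decide whether some other rule has all four properties.

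## 5 FAIR MULTI-RESOURCE ALLOCATION WITH CAPPED TASK PRODUCT

### 5.1 Impossibility Results

Let $G$ be incomplete. Fix integers $n>m\ge6$ and real numbers

$$0<\delta\le 1/m,\qquad 0<a\le 1/3,\qquad 1/2\le\omega<1.$$

**The network.** There is one computing resource, and every task needs one unit of it. Choose a server $s_0$ that is not adjacent to every AP. Call its neighbors *outer* APs and the others *inner* APs. Both sets are nonempty.

Let $G_1$ be the set of edges at inner APs. Each edge of $G_1$ contributes $m/|G_1|$ to the bandwidth of its AP and $m/|G_1|$ to the capacity of its server. Every server not incident to $G_1$, including $s_0$, has capacity $2n$. The outer APs share bandwidth $n-m$ equally.

**The users.** A task of user $j$ needs bandwidth $b_j$ at every inner AP and $o_j$ at every outer AP, as given in Table 1.

**Table 1: Bandwidth per task in the counterexample.**

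| Users | Number | $b_j$ | $o_j$ |
|---|---|---|---|
| background | $n-m+1$ | $1$ | $1$ |
| $k_0$ | $1$ | $1$ | $1/\omega$ |
| $k_+$ | $1$ | $1+\delta$ | $1/\omega$ |
| $k_-$ | $1$ | $1-a$ | $(1-a)/\omega$ |
| resident | $m-5$ | $1+\delta$ | $2$ |
| $i$, truthful | $1$ | $\delta$ | $2$ |
| $i$, lying | (same user) | $1-a$ | $2(1-a)/\delta$ |

All true bit rates are 1, so the truthful rows specify the channel costs. The lie consists solely of reporting $\rho'_i=(1-a)/\delta>1$. By Lemma 1(b), the true utility of $i$ equals its allocated number of tasks in both profiles.

The idea is as follows. When $i$ is truthful, computing is the inner bottleneck. PO then places $k_+$ inside, and EF forces the residents to be treated as well as $k_+$, which leaves little for $i$. The lie can shift the bottleneck to bandwidth. PO then places $k_-$ inside, and EF forces $i$ to be treated as well as $k_-$.

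Let $y_j$ and $z_j$ count the tasks that $j$ uploads at inner and outer APs, so $x_j=y_j+z_j$. Nonnegative values of these variables are achievable if and only if

$$\sum_jy_j\le m,\qquad \sum_jb_jy_j\le m,\qquad \sum_jo_jz_j\le n-m. \tag{3}$$

Necessity is immediate. For sufficiency, spread each $y_j$ evenly over $G_1$, spread each $z_j$ evenly over the outer APs, and run all outer tasks on $s_0$. They fit because every $o_j\ge2/3$.

Fix an allocation with PO, EF, and SI in either profile. By (3), $h_j=m/\max\{1,b_j\}+(n-m)/o_j$. Hence SI gives every background user at least one task, and

$$x_{k_0}\ge\omega,\qquad x_{k_+}\ge\omega\Big(1-\frac{\delta m}{n}\Big),\qquad x_{k_-}\ge\frac{\omega}{1-a}\Big(1-\frac{am}{n}\Big). \tag{4}$$

Using only the inner part of $k$'s bundle, user $j$ can run $y_k\min\{1,b_k/b_j\}$ tasks. Hence EF gives, for every resident $\ell$,

$$x_\ell\ge y_{k_+},\qquad x_\ell\ge\frac{y_{k_0}}{1+\delta},\qquad\text{and, in the lying profile,}\quad x_i\ge y_{k_-}. \tag{5}$$

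Define the excess of inner bandwidth use over inner computing use,

$$D=\sum_j(b_j-1)y_j.$$

**Lemma 3.** *In either profile:*

*(a) $z_j=0$ for $i$, $k_0$, and every resident;*

*(b) if $D<0$, then $z_{k_+}=0$;*

*(c) if $D>0$, then $z_{k_-}=0$.*

*Proof.* The background users receive at least $n-m+1$ tasks, of which at most $n-m$ fit outside. So one of them has inner tasks.

Suppose $z_j>0$ for a user $j$ named in the lemma. Move $\varepsilon$ tasks of $j$ from outside to inside, and move $\theta\varepsilon$ tasks of that background user from inside to outside. All totals are unchanged. The three left-hand sides of (3) change by

$$(1-\theta)\varepsilon,\qquad (b_j-\theta)\varepsilon,\qquad(\theta-o_j)\varepsilon.$$

For (a), take $\theta=\max\{1,b_j\}$, so neither of the first two increases. For (b), the second constraint is slack because $D<0$, and we take $\theta=1$. For (c), the first constraint is slack because $D>0$, and we take $\theta=1-a$.

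In each case $\theta<o_j$. For small $\varepsilon>0$, the move is therefore feasible and frees outer bandwidth. Any user can run more tasks with that bandwidth, contradicting PO. □

**Lemma 4.** *In the truthful profile,*

$$x_i\le 1+\big((m-4)\delta+a\big)\frac mn+(1-\omega)m.$$

*Proof.* We may assume $x_i>1$. By Lemma 3(a), $y_i=x_i$. Since $b_j\le1+\delta$ for all $j$,

$$D\le\delta(m-y_i)-(1-\delta)y_i=\delta m-y_i<0.$$

By Lemma 3(b) and (5), every resident receives at least $x_{k_+}$.

Adding the first and third constraints of (3) gives $\sum_j(y_j+o_jz_j)\le n$. The term of $k_-$ is at least $(1-a)x_{k_-}$. Every other term is at least $x_j$, because $o_j\ge1$ or $z_j=0$. Thus (4) gives

$$
\begin{aligned}
x_i&\le n-(n-m+1)-\omega\Big[1+(m-4)\Big(1-\frac{\delta m}{n}\Big)+\Big(1-\frac{am}{n}\Big)\Big]\\
&=1+(1-\omega)(m-2)+\omega\big((m-4)\delta+a\big)\frac mn .
\end{aligned}
$$

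This implies the claim. □

**Lemma 5.** *In the lying profile,*

$$x_i\ge\omega\min\left\{\frac{1-am/n}{1-a},\ \frac{(m-5)\delta}{2a(1+\delta)}\right\}.$$

*Proof.* If $D>0$, then Lemma 3(c) and (5) give $x_i\ge x_{k_-}$, and (4) gives the first term.

Suppose $D\le0$. By Lemma 3(a), (4), and (5), every resident $\ell$ has $y_\ell\ge\omega/(1+\delta)$. The only negative terms in $D$ belong to $i$ and $k_-$. Since $y_i=x_i\ge y_{k_-}$,

$$2a\,x_i\ge a(y_i+y_{k_-})\ge\delta\sum_{\ell\text{ resident}} y_\ell\ge\frac{\omega(m-5)\delta}{1+\delta}.$$

This gives the second term. □

**Theorem 1.** *Let the backhaul be incomplete and let $n\ge40$. Even with measured channels and one computing resource, no rule has PO, EF, SI, and SP. Every rule with PO, EF, and SI has incentive ratio at least $3/2-O(n^{-1/2})$, with an absolute implied constant.*

*Proof.* Apply Lemmas 4 and 5 and let $\omega\to1$. The incentive ratio is at least

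$$\frac{\min\left\{\dfrac{1-am/n}{1-a},\ \dfrac{(m-5)\delta}{2a(1+\delta)}\right\}}{1+\big((m-4)\delta+a\big)m/n}. \tag{6}$$

First take $m=7$, $a=0.05$, and $\delta=0.06$. For $n\ge40$, the two terms in the minimum exceed $1.043$ and $1.13$, while the denominator is at most $1.04025$. So the ratio exceeds 1, and SP fails.

Next take $m=\lceil\sqrt n\,\rceil$, $a=1/3$, and $\delta=1/m$. Then (6) is at least

$$\frac32\cdot\frac{\min\left\{1-\dfrac{m}{3n},\ \dfrac{m-5}{m+1}\right\}}{1+\dfrac{4m}{3n}}=\frac32-O(n^{-1/2}).\qquad\square$$

### 5.2 CTP and Properties

Now let $G$ be complete. Each user's tasks can then be distributed over APs and over servers independently. Indeed, distributions $(x_{j,e})_e$ and $(x_{j,s})_s$ with the same total $x_j>0$ are realized by $x_{j,e,s}=x_{j,e}x_{j,s}/x_j$.

CTP has two steps. First, it solves a linear program to find the largest $t^*$ for which the totals $t^*g_j$ are feasible, and it sets

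$$\tau=\max\{t^*,1/n\}.$$

Second, it returns any solution of the convex program

$$\text{maximize }\sum_j\log x_j\quad\text{subject to (1) and }x_j\le\tau g_j\text{ for all }j. \tag{7}$$

CTP coincides with TSF when the links are sufficiently large, and with MTP when the servers are sufficiently large. We distinguish two cases.

**Case I ($t^*\ge1/n$).** All caps can be met, so $x_j=\tau g_j$ for every $j$.

**Case II ($t^*<1/n$).** The caps are $g_j/n$. Any number of tasks up to this cap fits in a $1/n$ part of the servers, so the server constraints do not restrict the totals or the use of the links.

In Case II, write $w_{j,e}=\rho_j\sum_sx_{j,e,s}$ for the bit rate of $j$ at AP $e$. Put $v_j=\sum_ew_{j,e}=\rho_jx_j$ and $\kappa_j=\rho_jg_j/n$. Then $w\ge0$ solves

$$\text{maximize }\sum_j\log v_j\quad\text{subject to}\quad\sum_j\sigma_{j,e}w_{j,e}\le c_e^{\rm BW},\quad v_j\le\kappa_j. \tag{8}$$

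A user's private data enter (8) only through its own cap $\kappa_j$. Call $j$ *capped* if $v_j=\kappa_j$. The following price description is the standard one for this program [2], together with positivity of the prices.

**Lemma 6.** *In Case II, there are prices $p_e>0$ with the following properties, where $\pi_j=\min_ep_e\sigma_{j,e}$:*

*(a) every link is fully used;*

*(b) $w_{j,e}>0$ implies $p_e\sigma_{j,e}=\pi_j$;*

*(c) $v_j=\min\{\kappa_j,1/\pi_j\}$.*

*Proof.* The KKT conditions for (8) give multipliers $p_e,\nu_j\ge0$ with

$$1/v_j-\nu_j\le p_e\sigma_{j,e},$$

with equality when $w_{j,e}>0$. Since $v_j>0$, we obtain (b) and $\pi_j=1/v_j-\nu_j$. Also, $\nu_j=0$ for every uncapped user.

Because $t^*<1/n$, some user is uncapped. That user has $\pi_j>0$, so every price is positive. Complementary slackness gives (a). Finally, $v_j\le1/\pi_j$ for all $j$, with equality for uncapped users, which gives (c). □

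Let $P(A)=\sum_ep_eA_e^{\rm BW}$ be the price of the bandwidth in $A$. Lemma 6 and (2) imply

$$P(F_j)=\pi_jv_j\le1,\qquad \sum_ep_ec_e^{\rm BW}=\sum_j\pi_jv_j\le n,\qquad \pi_j\rho_j\,u_j(A)\le P(A). \tag{9}$$

**Theorem 2.** *On a complete backhaul, CTP has PO, EF, and SI.*

*Proof.* In Case I, Proposition 1 gives PO and EF, and $x_j\ge g_j/n\ge h_j/n$ gives SI. Consider Case II.

*PO.* By (9), any feasible totals $\tilde x$ satisfy

$$\sum_j\pi_j\rho_j\tilde x_j\le\sum_ep_ec_e^{\rm BW}=\sum_j\pi_j\rho_jx_j.$$

All coefficients are positive, so $\tilde x$ cannot dominate $x$.

*EF and SI.* A capped user $j$ has $x_j=g_j/n\ge h_j/n$. Since $x_k\le g_k/n$, Lemma 1(a) also gives $u_j(F_k)\le g_j/n=x_j$.

An uncapped user has $x_j=1/(\pi_j\rho_j)$. By (9), it obtains at most $x_j$ from any bundle of price at most 1. Every $F_k$ is such a bundle, and so is the equal-division bundle. □

**Theorem 3.** *On a complete backhaul with measured channels, CTP is group strategy-proof. This remains true if the members who strictly gain may also degrade their channels. In particular, no single user gains from any combination of misreporting and degradation.*

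*Proof.* Suppose a coalition has a deviation of the stated kind. Primes denote quantities computed by CTP after the deviation, and $\hat x_j$ denotes the resulting true utility of $j$. Call the members with $\hat x_j>x_j$ *winners*. Only winners can have $\sigma'_j\ne\sigma_j$. By Lemma 1,

$$\hat x_j\le\tau'g_j,\qquad\rho_j\hat x_j\le\rho'_jx'_j. \tag{10}$$

*Step 1: both profiles are in Case II, and every winner is uncapped in the truthful profile.*

By PO, some nonmember $k$ is strictly worse off. If the deviated profile were in Case I, then

$$\tau'g_k=x'_k<x_k\le\tau g_k,$$

so $\tau>\tau'\ge1/n$. The truthful profile would then also be in Case I, and (10) would give $\hat x_j<\tau g_j=x_j$ for every $j$. There would be no winner.

Hence the deviated profile is in Case II, and $\tau'=1/n$. Every winner $j$ has $x_j<\hat x_j\le g_j/n$. So the truthful profile is also in Case II, and $j$ is uncapped there.

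*Step 2: comparing prices.* Take prices $p$ and $p'$ from Lemma 6, and define

$$T=\{e:p'_e<p_e\},\qquad U=\{j:\pi'_j<\pi_j\}.$$

We establish four facts.

1. *Every winner belongs to $U$ and has $v'_j>v_j$.* Indeed, (10) and Step 1 give $1/\pi'_j\ge v'_j\ge\rho_j\hat x_j>v_j=1/\pi_j$.

2. *Every $j\in U$ has $v'_j\ge v_j$.* For a member, this follows from (10) and $\hat x_j\ge x_j$. A nonmember has the same cap in both profiles, so it follows from Lemma 6(c).

3. *After the deviation, users in $U$ use only APs in $T$.* If $j\in U$ and $w'_{j,e}>0$, then $p'_e\sigma'_{j,e}=\pi'_j<\pi_j\le p_e\sigma'_{j,e}$.

4. *Before the deviation, only users in $U$ use APs in $T$.* Let $e\in T$ and $w_{j,e}>0$. If $j$ is a winner, use fact 1. Otherwise its channels are unchanged, and $\pi'_j\le p'_e\sigma_{j,e}<p_e\sigma_{j,e}=\pi_j$.

Now value the bandwidth in $T$ at the original prices:

$$
\sum_{e\in T}p_ec_e^{\rm BW}
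\le\sum_{j\in U}\pi_jv_j
<\sum_{j\in U}\pi_jv'_j
\le\sum_{j\in U}\sum_{e\in T}p_e\sigma'_{j,e}w'_{j,e}
\le\sum_{e\in T}p_ec_e^{\rm BW}.
$$

The first inequality uses fact 4 and Lemma 6(a)–(b). The strict inequality uses facts 1 and 2. The third uses fact 3 and $\pi_j\le p_e\sigma'_{j,e}$. The last is feasibility after the deviation. This is a contradiction. □

Theorems 1–3 answer our question.

**Corollary 1.** *Fix a backhaul $G$ and $n\ge40$. With measured channels and positive demands, there is a rule with PO, EF, SI, and SP in all environments on $G$ with $n$ users if and only if $G$ is complete.*

## 6 CONSEQUENCES FOR MTP AND TSF

### 6.1 Manipulability of MTP

The incentive ratio of MTP is at most 2. This is an instance of the bound in [1, Theorem 3], and we include a short verification for our setting.

Let $x$ be the truthful totals, $x'$ the totals after a lie by $i$, and $\hat x_i$ the liar's true utility. First-order optimality in the two profiles gives

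$$\frac{\hat x_i}{x_i}+\sum_{j\ne i}\frac{x'_j}{x_j}\le n,\qquad\sum_{j\ne i}\frac{x_j}{x'_j}\le n.$$

The second inequality compares $x'$ with the allocation that gives $x_j$ to each $j\ne i$ and nothing to $i$. Adding the two and using $t+1/t\ge2$ yields $\hat x_i/x_i\le2$.

Thus, for local servers, at least two APs, and measured channels, the best incentive ratio under PO, EF, and SI lies between $3/2-O(n^{-1/2})$ and $2$. No redesign of MTP that keeps these properties can improve its ratio by more than a factor of $4/3+o(1)$.

### 6.2 Placement Constraints

Consider the cloud model of [6, 14], which has no wireless links. Each user has a positive demand vector and a set of permitted servers. Its utility is the sum, over those servers, of the tasks its bundle supports. We take the permitted sets to be public and use Definitions 2 and 3.

**Theorem 4.** *With placement constraints, both conclusions of Theorem 1 hold for $n\ge40$, already with two servers and three resources.*

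*Proof.* Give the inner server capacities $(m,m,2n)$ and the outer server capacities $(2n,2n,n-m)$. The background users, $k_0$, $k_+$, and $k_-$ may use both servers and have demands $(1,b_j,o_j)$ from Table 1.

The residents and $i$ may use only the inner server. Each resident has the demand of $k_+$. User $i$ has true demand $(1,\delta,\delta/\omega)$, and its lie is the demand of $k_-$. The lie leaves the first coordinate unchanged and increases the others, so the true utility of $i$ is again $x_i$.

Under (3), the capacities $2n$ never bind. On the inner server, every third-coordinate demand is at most 2. On the outer server, $\sum_jz_j\le\frac32(n-m)$ and $\sum_jb_jz_j\le(1+\delta)(n-m)$. So feasibility is described by (3), together with $z_j=0$ for $i$ and the residents.

The SI bounds for the background users and those in (4) concern only unrestricted users, and are unchanged. The inequalities in (5) follow by comparing demand vectors on the inner server. Lemma 3(a) holds for $i$ and the residents by their constraints. All remaining steps in Lemmas 3–5 and Theorem 1 apply without change. □

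TSF is often listed as having all four properties under placement constraints, for example in [8]; see also [6]. Theorem 4 shows that this cannot hold, for TSF or any other rule, with unweighted EF and equal-division SI. It does not address versions of the properties that use weights or other benchmarks.

For unweighted TSF, the failure is easy to see directly. Take servers $(1,1)$ and $(1,3)$, and confine two users with demands $(1,1)$ and $(1/2,1)$ to the first server. TSF normalizes by their unconstrained task counts, 2 and 3. The first user then receives $2/5$ of a task, while equal division gives it $1/2$.

## 7 CONCLUSION

With measured channels, divisible tasks, and positive demands, the compatibility of the four properties depends on the backhaul. When every AP reaches every server, CTP has all four and is group strategy-proof. When any connection is missing, they are incompatible for $n\ge40$, and the worst-case gain from lying under PO, EF, and SI is at least $3/2-O(n^{-1/2})$.

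Two questions remain open. We have not decided compatibility on incomplete backhauls for $3\le n\le39$, and we have not determined the optimal incentive ratio between the asymptotic bounds $3/2$ and $2$.
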